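\documentclass[12pt,leqno]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\bO}{\overline{\Omega}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\fM}{\mathfrak{M}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf Correctors and the second term\\ of the vanishing discount expansion\\ without small time controllability}
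\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V_\la$ be the value of a discounted optimal control problem on a compact invariant set. For coercive Hamiltonians, $V_\la-c/\la$ is known to converge to a solution of the ergodic Hamilton-Jacobi equation. We study the expansion $V_\la=v/\la+w+o(1)$ without coercivity, together with the Hamilton-Jacobi system for $(v,w)$ introduced by Cannarsa, Gaubert, Mendico and Quincampoix. We give a sufficient condition for the expansion and verify it in two situations.

The first concerns velocity sets with $C^2$ boundary on the torus, and either front propagation with nonzero effective speed or costs with a square root singularity at that boundary. There, boundedness of $V_\la-c/\la$ implies a uniform Lipschitz estimate and uniform convergence. In particular, the cell problem of the G-equation has a Lipschitz solution for every periodic, incompressible, mean zero $C^2$ flow, in every dimension.

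The second concerns costs with infinite slope at the boundary of the control range, for smooth systems that are fully actuated or have no Goh trajectory. No global controllability is assumed. For almost every control amplitude, the expansion holds locally uniformly on an open set of full measure, on which $v$ is locally constant. A controllable example shows that exceptional amplitudes occur.
\end{abstract}

\section{Introduction}

Consider, on a compact invariant set $\bO$, the control system
\begin{equation}\label{eq:state}
X'(t)=f\big(X(t),\alpha(t)\big),\qquad X(0)=x,\qquad \alpha(t)\in A,
\end{equation}
and, for $\la>0$, the discounted value
\begin{equation}\label{eq:value}
V_\la(x)=\inf_{\alpha}\int_0^\infty e^{-\la t}L\big(X(t),\alpha(t)\big)\,dt .
\end{equation}
This function is a viscosity solution of
\begin{equation}\label{eq:HJ}
\la V+H(x,-\nabla V)=0,\qquad H(x,p)=\max_{a\in A}\big\{\langle p,f(x,a)\rangle-L(x,a)\big\}.
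\end{equation}
Our subject is the validity of the expansion
\begin{equation}\label{eq:expansion}
V_\la(x)=\frac{v(x)}{\la}+w(x)+o(1)\qquad(\la\to0^+).
\end{equation}

The first term has been studied under controllability or nonexpansivity conditions and by linear programming, see \cite{Ar,Gr,QR,BQR,GS}. Cannarsa, Gaubert, Mendico and Quincampoix \cite{CGMQ} characterize a Lipschitz uniform cluster point of $\la V_\la$ as a maximal subsolution. With the reduced Hamiltonian $h(x,p)=\max_a\langle p,f(x,a)\rangle$, they also introduce the system
\begin{equation}\tag{S}
\begin{cases}
h(x,-\nabla v)=0\\
v+H(x,-\nabla w)=0\\
\displaystyle\max_{a\in A}\min\big\{-\langle\nabla v,f(x,a)\rangle,\ v-\langle\nabla w,f(x,a)\rangle-L(x,a)\big\}=0 .
\end{cases}
\end{equation}
They show that a solution of (S) yields $\la V_\la-v=O(\la)$. They point out that the solvability of (S) is tied to the existence of the second term in \eqref{eq:expansion}, and that this is an open problem for nonlinear systems which are not controllable in small time.

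When $H$ is coercive on a closed manifold, \eqref{eq:expansion} is the theorem of Davini, Fathi, Iturriaga and Zavidovique \cite{DFIZ}. We refer to \cite{IMT,Ni,NZ} for later developments, and to \cite{Zi} for a counterexample with a nonconvex Hamiltonian. The proof starts from the equicontinuity of $V_\la$, which is what one loses when a drift dominates the control. Agrachev and Lee \cite{AL} obtained a weak KAM theorem for affine systems with unbounded controls, under a bracket condition. With bounded controls, even controllability in bounded time gives only a bound on the oscillation of $V_\la$. This is the situation for the G-equation of turbulent combustion, which is homogenized in \cite{CNS,XY} by means of approximate correctors.

We first prove a general criterion (Theorem \ref{th:main}). It asks for local controllability along the trajectories that are optimal in the long run, and for one optimal regime to be approachable from the given state. It yields \eqref{eq:expansion}, a solution of (S) near that state, and a formula for $w$ that extends the one in \cite{DFIZ}. Our two main results show that the criterion is forced by optimality in large classes of problems.

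The first one is Theorem \ref{th:smooth}. It deals with velocity sets having a $C^2$ boundary, on the torus. The cost is either that of a front propagation problem, with $c\neq0$, or has a square root singularity at the boundary of the velocity set. We prove that the following are then equivalent: $V_\la-c/\la$ is bounded; (S) has a solution with $v=c$; $V_\la-c/\la$ is equi-Lipschitz for small $\la$ and converges uniformly. As a consequence (Corollary \ref{cor:G}), the cell problem of the G-equation,
\begin{equation}\label{eq:cell}
\rho\,|P+\nabla w|+\langle b(x),P+\nabla w\rangle=\overline H\qquad\text{on }\T^n,
\end{equation}
has a Lipschitz solution, selected by the vanishing discount, for all $\rho>0$ and $P\in\R^n$ and every divergence free $C^2$ field $b$ with zero mean. We are not aware of an earlier proof that \eqref{eq:cell} has a continuous solution in this generality. The key step uses a Riccati equation to deform any characteristic of the first equation of (S), with an unbounded saving in cost. An analogous question, whether maximizing curves stay away from the light cone, arises in Lorentzian Aubry-Mather theory \cite{Su}.

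The second one is Theorem \ref{th:ae}, in which no global controllability is assumed. We multiply the controlled part of the dynamics by an amplitude $\rho$, and suppose that the cost has infinite slope at the boundary of the control range. The system is either $C^1$ and fully actuated, or smooth and affine without Goh trajectories. The latter condition is generic for $m$ inputs in $\R^n$ when $2\leq m<n$. We show that, for almost every $\rho$, \eqref{eq:expansion} and (S) hold on an open set of full measure, on which $v$ is locally constant. The idea of varying the control range comes from Colonius and Kliemann \cite{CK}, and the way we use the derivative in $\rho$ is the monotonicity trick of Struwe \cite{St}.

Some restriction is unavoidable. Proposition \ref{pr:counter} gives a convex problem, controllable in bounded time and with dynamics independent of the state, for which $V_\la$ is bounded and diverges on an open set. We do not know whether Theorem \ref{th:ae} holds for all costs of finite slope.

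Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:second} proves the criterion. Sections \ref{sec:smooth} and \ref{sec:ae} contain the two main results, and Section \ref{sec:examples} the examples. The local controllability statements are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Assumptions}

The state space $M$ is a Riemannian manifold of dimension $n$, with distance $d$, and $A$ is a compact metric space. The maps $f$ and $L$ are continuous, and locally Lipschitz in $x$ uniformly in $a$. As in \cite{CGMQ}, we assume that
\begin{equation}\label{eq:convex}
\big\{(f(x,a),L(x,a)+r):\ a\in A,\ r\geq0\big\}\quad\text{is convex for all }x,
\end{equation}
and that $\Omega\subset M$ is an open set whose closure is compact and invariant under \eqref{eq:state}. The case $\Omega=M$ is allowed. Only a neighborhood of $\bO$ plays a role. So, in the proofs of Sections \ref{sec:second} and \ref{sec:ae}, we normalize $0\leq L\leq1$ by an affine change. We say that $f$ is $C^1$ in $x$ when $D_xf$ exists and is continuous in $(x,a)$.

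Let $\cX$ be the set of trajectories $\gamma:[0,\infty)\to\bO$, with the topology of locally uniform convergence, and let $\sigma_t\gamma=\gamma(t+\cdot)$. An {\em arc} is a trajectory on a bounded interval. Set
\[
\Lambda(x,q)=\min\{L(x,a):f(x,a)=q\},\qquad \cL_t(\gamma)=\int_0^t\Lambda(\gamma,\gamma')\,ds .
\]
The following consequences of \eqref{eq:convex} are classical \cite{BCD,Wa}. The space $\cX$ is compact and $\cL_t$ is lower semicontinuous. The infimum in \eqref{eq:value} is attained, and $V_\la$ is continuous. Relaxed controls produce no new trajectory. Every trajectory has a {\em best control} $\alpha$, for which $L(\gamma,\alpha)=\Lambda(\gamma,\gamma')$ almost everywhere.

To {\em copy} an arc is to apply its best control from a point close to its origin, or backwards from a point close to its end. The copy is close to the arc, and its cost exceeds that of the arc by at most $o(1)$.

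\subsection{Minimizing measures}

A Borel probability measure $\mu$ on $\cX$ is {\em stationary} if it is invariant under every $\sigma_t$. We write $\bar\mu$ for the law of $\gamma(0)$, and say that $\mu$ {\em lives on} a closed set when $\bar\mu$ is supported in it. The cost $\cL(\mu)=\int\cL_1\,d\mu$ is lower semicontinuous in $\mu$, and $\int\cL_t\,d\mu=t\,\cL(\mu)$.

\begin{lemma}\label{le:average}
Let $\gamma_k\in\cX$. Let $\nu_k$ be the uniform law on $[0,T_k]$ with $T_k\to\infty$, or the exponential law with parameter $\la_k\to0$. Then a subsequence of $\mu_k=\int\delta_{\sigma_t\gamma_k}\,d\nu_k(t)$ converges to a stationary measure $\mu$ such that
$\cL(\mu)\leq\liminf_k\int\Lambda(\gamma_k,\gamma_k')\,d\nu_k$.
\end{lemma}
\begin{proof}
The total variation distance between $\nu_k$ and its translates by bounded amounts tends to zero. Hence all cluster points of $\mu_k$ are stationary, and $\int\cL_1\,d\mu_k-\int\Lambda(\gamma_k,\gamma_k')\,d\nu_k\to0$. We conclude by lower semicontinuity.
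\end{proof}

Let $\cR(x)$ be the set of points reachable from $x$, and $B_r(x)$ the open ball of $\bO$. The sets
\[
\cK_r(x)=\overline{\cR(B_r(x))},\qquad \cK(x)=\bigcap_{r>0}\cK_r(x)
\]
are compact, and copying shows that they are invariant. Define
\begin{equation}\label{eq:c}
c(x)=\min\big\{\cL(\mu):\ \mu\text{ is stationary and lives on }\cK(x)\big\},
\end{equation}
and let $\fM(x)$ be the nonempty compact set of minimizers. Since $\cK(y)\subset\cK_r(x)$ for $y\in B_r(x)$, the function $c$ is lower semicontinuous.

\subsection{Flexible trajectories and regular states}

\begin{definition}\label{def:flex}
A trajectory $\gamma\in\cX$ is {\em flexible} if some $T>0$ has the following property. For every $\eps>0$ there is $\delta>0$ such that any $y,z\in M$ with $d(y,\gamma(0))<\delta$ and $d(z,\gamma(T))<\delta$ are joined by an arc whose duration lies in $[T-\eps,T+\eps]$ and whose cost is at most $\cL_T(\gamma)+\eps$.
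\end{definition}

Copying backwards, we see that every larger $T$ then has the same property.

\begin{definition}\label{def:regular}
A state $x\in\bO$ is {\em regular} if
\begin{itemize}
\item[(R1)] for every $\mu\in\fM(x)$, $\mu$-almost every trajectory is flexible;
\item[(R2)] some $\mu\in\fM(x)$ lives on $\overline{\cR(x)}$.
\end{itemize}
\end{definition}

For a coercive Hamiltonian on a closed connected manifold, all states are clearly regular. In general, the obstruction to flexibility comes from the reduced Hamiltonian. When $f$ is $C^1$ in $x$, we call $\gamma\in\cX$ {\em abnormal} if, for some relaxed control $\alpha$ generating it, there is a nonzero covector $p(\cdot)$ such that
\begin{equation}\label{eq:abnormal}
p'=-p\,D_xf(\gamma,\alpha),\qquad \langle p,\gamma'\rangle=h(\gamma,p)=0\qquad\text{a.e. on }[0,\infty).
\end{equation}
Otherwise $\gamma$ is {\em normal}. The next result is a form of the classical link between the maximum principle and local controllability. It is proved in the appendix.

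\begin{proposition}\label{pr:normal}
Let $f$ be $C^1$ in $x$.
\begin{itemize}
\item[$(a)$] The abnormal trajectories form a closed subset of $\cX$, stable under the shifts.
\item[$(b)$] Let $\gamma$ be normal and $\gamma_k\to\gamma$ in $\cX$. There are $T,K,\delta>0$ such that the following holds along a subsequence. Whenever $e:=d(y,\gamma_k(0))+d(z,\gamma_k(T))<\delta$, some arc joins $y$ to $z$ in a time within $Ke$ of $T$, and its $\la$-discounted cost exceeds that of $\gamma_k|_{[0,T]}$ by at most $Ke$, for all $\la\in[0,1]$.
\end{itemize}
In particular, normal trajectories are flexible.
\end{proposition}

\section{The second term of the expansion}\label{sec:second}

Fix a regular state $x$ and write
\[
c=c(x),\qquad w_\la=V_\la-\frac c\la,\qquad E_t(\gamma)=\cL_t(\gamma)-ct .
\]
We call $E_t$ the {\em excess}. We shall use three elementary relations:
\begin{gather}
w_\la(y)=\min_{\gamma(0)=y}\ \la\int_0^\infty e^{-\la t}E_t(\gamma)\,dt,\label{eq:abel}\\
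w_\la(\gamma(0))\leq\int_0^te^{-\la s}\big(\Lambda(\gamma,\gamma')-c\big)ds+e^{-\la t}w_\la(\gamma(t)),\label{eq:dpp}\\
\int w_\la\,d\bar\mu\leq0\qquad\forall\mu\in\fM(x).\label{eq:mean}
\end{gather}
The first is an integration by parts. The second is the dynamic programming inequality, which is an equality for optimal $\gamma$. The third follows from \eqref{eq:abel}, because $\int E_t\,d\mu=0$.

\subsection{Uniform bounds}

A {\em gate} is a nonempty open set $U\subset M$ such that, for some $\tau$, every point of $U$ can be steered to every point of $U$ in time at most $\tau$. Gates lie in control sets in the sense of \cite{CK}, which were used to compare discounted and average values in \cite{Gr}.

\begin{lemma}\label{le:gate}
For every $\mu\in\fM(x)$ there is a gate $U\subset\cK(x)$ with $\bar\mu(U)>0$.
\end{lemma}
\begin{proof}
By (R1) and Poincar\'e's recurrence theorem, the support of $\mu$ contains a flexible recurrent trajectory $\gamma$. Take $T$ and $\delta$ from Definition \ref{def:flex} with $\eps=1$, and $t>T$ such that $d(\gamma(t),\gamma(0))<\delta$. Let $U$ be a small open neighborhood of $\gamma(t)$. From any point of $U$ we can reach every point near $\gamma(T)$, and then every point of $U$ by copying $\gamma|_{[T,t]}$. So $U$ is a gate. It meets the support of $\bar\mu$, hence it has positive measure and lies in the invariant set $\cK(x)$.
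\end{proof}

\begin{proposition}\label{pr:bounds}
There are $r,C>0$ such that:
\begin{itemize}
\item[$(a)$] every arc in $\cK_r(x)$ has excess at least $-C$, and so $w_\la\geq-C$ on $\cK_r(x)$;
\item[$(b)$] every stationary measure living on $\cK_r(x)$ with cost at most $c$ belongs to $\fM(x)$;
\item[$(c)$] $w_\la\leq C$ on $B_r(x)$ for all $\la>0$.
\end{itemize}
\end{proposition}
\begin{proof}
For an open set $U$, the condition $\bar\mu(U)>0$ is open in $\mu$. By Lemma \ref{le:gate} and compactness, there are gates $U_1,\dots,U_N\subset\cK(x)$, with a common time bound $\tau$, whose union $U$ satisfies $\bar\mu(U)>0$ for all $\mu\in\fM(x)$. We claim that, for some $r,T>0$,
\begin{equation}\label{eq:avoid}
E_T(\gamma)\geq1\quad\text{whenever }\gamma([0,T])\subset\cK_r(x)\setminus U .
\end{equation}
Otherwise, take counterexamples for $r=1/k$ and $T=k$. Lemma \ref{le:average} gives a stationary measure of cost at most $c$ living on $\cK(x)\setminus U$, against the choice of $U$.

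$(a)$ By \eqref{eq:avoid}, an arc in $\cK_r(x)$ that avoids $U$ has excess at least $-C_0:=-T$. An arc with both ends in one gate $U_i$ can be closed, in time at most $\tau$, into a periodic trajectory in $\cK(x)$. The excess over one period is nonnegative by \eqref{eq:c}, so that of the arc is at least $-\tau$.

Now consider an arc that meets $j\geq1$ of the gates. Choose one of them, and cut the arc at the infimum and at the supremum of the times spent in it. By continuity in time, the middle piece has excess at least $-\tau$. The two outer pieces, without the cutting times, meet at most $j-1$ gates. By induction the excess is at least $-C_j$, where $C_j=\tau+2C_{j-1}$. The bound on $w_\la$ follows from \eqref{eq:abel}.

$(b)$ Let $\mu$ be such a measure. The events $\{\gamma(t)\in\cK(x)\}$ increase with $t$ and have the same probability, so they coincide almost surely. Conditioning on this event, or on its complement, therefore preserves stationarity. The first conditional measure costs at least $c$. The second costs at least $c+1/T$, by \eqref{eq:avoid}. Hence the complement is negligible, and $\mu\in\fM(x)$.

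$(c)$ Take $\mu$ as in (R2) and a gate $U_0$ with $\bar\mu(U_0)>0$. Then $x$ reaches $U_0$ at some time $t_0$. After decreasing $r$, so do all points of $B_r(x)$. By $(a)$ and \eqref{eq:mean}, there is $z_\la\in U_0$ with $w_\la(z_\la)\leq C/\bar\mu(U_0)$. Every point of $B_r(x)$ reaches $z_\la$ in a time bounded independently of $\la$. We conclude by \eqref{eq:dpp}, enlarging $C$.
\end{proof}

\subsection{Convergence and characterization of the limit}

Let $\Phi(y,z)$ be the infimum of the excess over all arcs from $y$ to $z$, with $\Phi(y,z)=+\infty$ if there is none. The infimum over arcs of duration at most $k$ is lower semicontinuous in $z$, so $\Phi(y,\cdot)$ is a Borel function.

\begin{theorem}[{\bf Convergence}]\label{th:main}
The set $\cO$ of regular states is open in $\bO$, and the function $c$ of \eqref{eq:c} is locally constant on $\cO$. As $\la\to0^+$, $V_\la-c/\la$ converges locally uniformly on $\cO$ to the continuous function
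\begin{equation}\label{eq:formula}
w(x)=\min_{\mu\in\fM(x)}\int\Phi(x,z)\,d\bar\mu(z),
\end{equation}
where the excess is computed with the constant $c(x)$. The pair $(c,w)$ is a viscosity solution of {\rm(S)} in $\cO\cap\Omega$.
\end{theorem}
\begin{proof}
We keep $x$, $r$ and $C$ as above and fix $y\in B_r(x)$.

\underline{Step 1: upper bound.} Choose $\la_k\to0$ such that $w_{\la_k}(y)$ tends to $W:=\limsup_{\la\to0}w_\la(y)$. By \eqref{eq:dpp},
\[
W\leq\Phi(y,z)+\liminf_kw_{\la_k}(z)\qquad\forall z\in\cK(x).
\]
Since $w_\la\geq-C$ on $\cK(x)$, Fatou's lemma and \eqref{eq:mean} give $W\leq\int\Phi(y,\cdot)\,d\bar\mu$ for every $\mu\in\fM(x)$.

\underline{Step 2: lower bound.} Now let $\la_k$ realize $\liminf_{\la\to0}w_\la(y)$, and let $\gamma_k$ be optimal for $V_{\la_k}(y)$. Take $\mu_k\to\mu$ from Lemma \ref{le:average}, with the exponential laws. The measure $\mu$ lives on $\overline{\cR(y)}$, and it belongs to $\fM(x)$ by parts $(c)$ and $(b)$ of Proposition \ref{pr:bounds}. Let $\phi\geq-C$ be the lower semicontinuous envelope of $\Phi(y,\cdot)$. By \eqref{eq:abel} we have $w_{\la_k}(y)\geq\int\phi\,d\bar\mu_k$. Therefore
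\[
\int\phi\,d\bar\mu\leq\liminf_{\la\to0}w_\la(y)\leq C .
\]

We claim that $\phi=\Phi(y,\cdot)$ holds $\bar\mu$-almost everywhere. Copying gives
\[
\phi(\gamma(T))\leq\phi(\gamma(0))+E_T(\gamma)
\]
for all $\gamma$ and $T$. The two sides have the same finite integral against $\mu$. So, almost surely, equality holds for all integers $T$. If $\gamma$ is flexible and $T$ is large, we can join points $z_j\to\gamma(0)$ with $\Phi(y,z_j)\to\phi(\gamma(0))$ exactly to $\gamma(T)$. This gives
\[
\Phi(y,\gamma(T))\leq\phi(\gamma(0))+E_T(\gamma).
\]
By (R1), almost every $\gamma$ thus satisfies $\Phi(y,\gamma(T))=\phi(\gamma(T))$ for all large integers $T$. As $\gamma(T)$ has law $\bar\mu$, the claim follows.

The two steps show that $w_\la(y)$ tends to $\min_{\mu\in\fM(x)}\int\Phi(y,\cdot)\,d\bar\mu$. Moreover, $\cK(y)\subset\cK_r(x)$ and we have found a measure of cost $c$ living on $\overline{\cR(y)}$. Proposition \ref{pr:bounds}~$(b)$ then gives $c(y)=c$ and $\fM(y)\subset\fM(x)$. Hence $y$ is regular.

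\underline{Step 3: uniformity.} It suffices to prove that
\begin{equation}\label{eq:equi}
\limsup_k\big(w_{\la_k}(y_k')-w_{\la_k}(y_k)\big)\leq0
\end{equation}
whenever $\la_k\to0$ and $y_k,y_k'\to y$, and we may pass to subsequences. Let $\gamma_k$ be optimal for $V_{\la_k}(y_k)$, with $\gamma_k\to\gamma$. For fixed $t$, equality in \eqref{eq:dpp} shows that $w_{\la_k}(\gamma_k(t))$ is bounded and that
\begin{equation}\label{eq:split}
w_{\la_k}(y_k)=E_t(\gamma_k)+w_{\la_k}(\gamma_k(t))+o(1).
\end{equation}
Hence $E_t(\gamma)\leq2C$ for all $t$. By Lemma \ref{le:average} and Proposition \ref{pr:bounds}~$(b)$,
\begin{equation}\label{eq:orbit}
\text{the closure of }\{\sigma_s\gamma:s\geq0\}\text{ contains the support of some }\mu\in\fM(x).
\end{equation}
In particular this closure contains a flexible trajectory $\xi$.

Given $\eps>0$, take $T$ and $\delta$ for $\xi$ from Definition \ref{def:flex}. By lower semicontinuity, we can choose $s$ such that $\sigma_s\gamma$ stays at distance less than $\delta$ from $\xi$ on $[0,T]$ and $E_T(\xi)\leq E_T(\sigma_s\gamma)+\eps$. Starting from $y_k'$, copy $\gamma$ up to time $s$. Then use the flexibility of $\xi$ to reach $\gamma_k(s+T)$. For large $k$ this is possible, takes a bounded time, and produces an excess of at most
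\[
E_s(\gamma)+E_T(\xi)+2\eps+o(1)\leq E_{s+T}(\gamma_k)+3\eps+o(1).
\]
By \eqref{eq:dpp} and \eqref{eq:split}, the left-hand side of \eqref{eq:equi} is at most $3\eps$. This proves \eqref{eq:equi}.

Finally, the stability of viscosity solutions gives $c+H(\cdot,-\nabla w)=0$ in $\cO\cap\Omega$. Since $\nabla c=0$ there, the first equation of (S) is trivial, and the third reads $\min\{0,c+H(\cdot,-\nabla w)\}=0$.
\end{proof}

\begin{proposition}[{\bf Lipschitz estimate}]\label{pr:lip}
Let $f$ be $C^1$ in $x$, and let $x$ satisfy {\rm(R2)}. Suppose that $\mu$-almost every trajectory is normal, for every $\mu\in\fM(x)$. Then $x$ is regular, and the functions $V_\la$, for small $\la$, are equi-Lipschitz on a neighborhood of $x$ in $\bO$.
\end{proposition}
\begin{proof}
The state $x$ is regular by Proposition \ref{pr:normal}. If the estimate fails, there are $\la_k\to0$ and $y_k,y_k'\to x$ with
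$V_{\la_k}(y_k')-V_{\la_k}(y_k)>k\,d(y_k,y_k')$.
Take $\gamma_k\to\gamma$ as in Step 3. By \eqref{eq:orbit} and Proposition \ref{pr:normal}~$(a)$, $\gamma$ is normal. Apply Proposition \ref{pr:normal}~$(b)$ with $y=y_k'$ and $z=\gamma_k(T)$, and follow $\gamma_k$ afterwards. Since $\la V_\la$ is bounded, we obtain $V_{\la_k}(y_k')\leq V_{\la_k}(y_k)+O(d(y_k,y_k'))$ along a subsequence, a contradiction.
\end{proof}

\section{Smooth velocity sets}\label{sec:smooth}

In this section $M=\Omega=\T^n$, $f$ is $C^1$ in $x$, and
\begin{equation}\label{eq:Gamma}
f(x,A)=\{q:\Gamma(x,q)\leq0\},\qquad\Gamma\in C^2(\T^n\times\R^n),\qquad\nabla_q\Gamma\neq0\ \text{ on }\{\Gamma=0\}.
\end{equation}
The velocity sets need not contain the origin.

\subsection{Deformation of abnormal trajectories}

We move an abnormal trajectory by an amount of order $\eta|u|$, so that its velocity enters the velocity set to a depth of order $\eta u^2$. What matters is that the weight $u$ can be taken with an arbitrarily large integral.

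\begin{lemma}\label{le:deform}
Let $\gamma$ be abnormal. There are $C,\nu_0,\eta_0>0$ and, for each $T>0$, Lipschitz maps $u=u_T:[0,T]\to\R$ and $\zeta=\zeta_T:[0,T]\to\R^n$ such that:
\begin{itemize}
\item[$(a)$] $|u|\leq C$, $|\zeta|+|\zeta'|\leq C|u|$, and $\int_0^T|u_T|\,dt\to\infty$ as $T\to\infty$;
\item[$(b)$] for $0<\eta\leq\eta_0$, the curve $Y=\gamma+\eta\zeta$ satisfies, for almost every $t\in[0,T]$,
\[
\Gamma\big(Y,(1+s)Y'\big)\leq-\tfrac12\nu_0\,\eta\,u^2\qquad\text{whenever }|s|\leq\eta^{3/4}|u| .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Take $\alpha$ and $p$ as in \eqref{eq:abnormal}. Set $B=D_xf(\gamma,\alpha)$, $m=|p|$, $N=p/m$ and $\beta=\sup\|D_xf\|$. Then $|m'|\leq\beta m$ and $|N'|\leq2\beta$. Define
\[
I(t)=\frac1{m(0)}+\int_0^t\frac{ds}m\quad\text{if }\int_0^\infty\frac{ds}m=\infty,\qquad
I(t)=-\frac1{m(T)}-\int_t^T\frac{ds}m\quad\text{otherwise},
\]
and put $u=1/(mI)$ and $\zeta=uN$. Then
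\begin{equation}\label{eq:riccati}
(mu)'=-mu^2,\qquad\text{that is,}\qquad u'=-u^2-\frac{m'}m\,u .
\end{equation}
In the first case $u>0$ and $u(0)=1$. In the second, $u<0$ and $u(T)=-1$. Reading \eqref{eq:riccati} forwards or backwards accordingly, we get $|u|\leq\max\{1,\beta\}$. Hence $|\zeta|+|\zeta'|\leq C|u|$.

Since $u=I'/I$, the integral $\int_0^T|u|$ equals
\[
\log\Big(1+m(0)\int_0^T\frac{ds}m\Big)\qquad\text{or}\qquad\log\Big(1+m(T)\int_0^T\frac{ds}m\Big),
\]
respectively. In the second case $1/m$ and its derivative are integrable, so $m(T)\to\infty$. This proves $(a)$.

By \eqref{eq:abnormal}, for almost every $t$ the velocity $\gamma'$ lies on the boundary of $f(\gamma,A)$, with outer normal $N$. So, at $(\gamma,\gamma')$, we have $\Gamma=0$ and $\nabla_q\Gamma=\nu N$, where $\nu\geq\nu_0:=\min_{\{\Gamma=0\}}|\nabla_q\Gamma|$. The function $x\mapsto\Gamma(x,f(x,\alpha(t)))$ is nonpositive and vanishes at $\gamma(t)$. Therefore $\nabla_x\Gamma=-\nu B^{\top}N$. Using $\langle N,\gamma'\rangle=0$, Taylor's formula gives
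\begin{align*}
\Gamma\big(Y,(1+s)Y'\big)&=\eta\,\nu\,\langle N,\zeta'-B\zeta\rangle+O(\eta^2u^2+s^2)\\
&=\eta\,\frac\nu m\,\langle p,\zeta\rangle'+O(\eta^2u^2+s^2).
\end{align*}
Here $\langle p,\zeta\rangle'=-mu^2$ by \eqref{eq:riccati}, and the remainder is $O(\eta^{3/2}u^2)$, uniformly in $T$. This proves $(b)$.
\end{proof}

\subsection{Boundedness implies convergence}

\begin{theorem}[{\bf Existence and selection of correctors}]\label{th:smooth}
Assume that $f$ is $C^1$ in $x$ on $\T^n$ and satisfies \eqref{eq:Gamma}. Let $c\in\R$, and suppose that one of the following holds:
\begin{itemize}
\item[$(a)$] $L(x,a)=\langle P,f(x,a)\rangle$ for some $P\in\R^n$, and $c\neq0$;
\item[$(b)$] $\Lambda=\Lambda_0-\kappa\sqrt{-\Gamma}$ on $\{\Gamma\leq0\}$, where $\kappa>0$ and $\Lambda_0$ is Lipschitz.
\end{itemize}
Then the following properties are equivalent:
\begin{itemize}
\item[$(i)$] $V_\la-c/\la$ is uniformly bounded as $\la\to0^+$;
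\item[$(ii)$] the equation $c+H(x,-\nabla w)=0$ has a continuous viscosity solution, that is, {\rm(S)} has a solution with $v=c$;
\item[$(iii)$] $V_\la-c/\la$ is equi-Lipschitz for small $\la$ and converges uniformly as $\la\to0^+$.
\end{itemize}
The limit is then given by \eqref{eq:formula}.
\end{theorem}
\begin{proof}
Stability gives $(iii)\Rightarrow(ii)$, and the comparison principle for \eqref{eq:HJ} gives $(ii)\Rightarrow(i)$.

Assume $(i)$, and define the excess with the constant $c$. Letting $\la\to0$ in \eqref{eq:dpp}, we find $C_1$ such that
\begin{equation}\label{eq:floor}
\text{every arc has excess at least }-C_1 .
\end{equation}
So every stationary measure costs at least $c$. For any $x$, Lemma \ref{le:average} applied to optimal trajectories from $x$ gives a stationary measure of cost $c$ living on $\overline{\cR(x)}$. Hence $c(x)=c$, and (R2) holds.

Let $\mu\in\fM(x)$. By \eqref{eq:floor} and Fatou's lemma, $\liminf_{T\to\infty}E_T(\gamma)<\infty$ for $\mu$-almost every $\gamma$. We show that such a trajectory is normal. Suppose that it is not, and take $Y$ from Lemma \ref{le:deform}, with $\eta$ small and fixed.

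In case $(a)$, run along $Y$ with velocity $(1+s)Y'$, where $s=-\operatorname{sign}(c)\,\eta^{3/4}|u|$. By Lemma \ref{le:deform}~$(b)$ this is an admissible arc. Its duration $T'=\int_0^Tdt/(1+s)$ satisfies
\[
cT'\geq cT+\tfrac12|c|\,\eta^{3/4}\int_0^T|u|\,dt .
\]
Its cost is $\cL_T(\gamma)+\eta\langle P,\zeta(T)-\zeta(0)\rangle=\cL_T(\gamma)+O(1)$.

In case $(b)$, take $s=0$. Since $\Gamma(\gamma,\gamma')=0$, we have
\[
\Lambda(Y,Y')-\Lambda(\gamma,\gamma')\leq\Big(O(\eta)-\kappa\sqrt{\nu_0\eta/2}\,\Big)|u| .
\]

In both cases we have built, for each $T$, an arc of excess at most
\[
E_T(\gamma)+O(1)-\kappa_1\int_0^T|u_T|\,dt,
\]
with $\kappa_1>0$ independent of $T$. By Lemma \ref{le:deform}~$(a)$, this contradicts \eqref{eq:floor}.

Thus Proposition \ref{pr:lip} and Theorem \ref{th:main} apply at every point. Compactness gives $(iii)$.
\end{proof}

\begin{remark}\label{rm:bounded}
Property $(i)$ holds for some $c$ if the system is controllable in bounded time, that is, if $\T^n$ is a gate. Indeed, let $c$ be the least cost of a stationary measure. Closing arcs into periodic trajectories bounds the excess, and hence $w_\la$, from below. The upper bound follows from \eqref{eq:mean} and \eqref{eq:dpp}.
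\end{remark}

\subsection{The G-equation}

\begin{corollary}\label{cor:G}
Let $b\in C^2(\T^n;\R^n)$ be divergence free with zero mean, let $\rho>0$ and $P\in\R^n$. Let $V_\la$ solve
\[
\la V_\la+\rho\,|P+\nabla V_\la|+\langle b,P+\nabla V_\la\rangle=0\qquad\text{on }\T^n .
\]
There is a constant $\overline H$ such that $V_\la+\overline H/\la$ is equi-Lipschitz for small $\la$ and converges uniformly to a Lipschitz viscosity solution of \eqref{eq:cell}.
\end{corollary}
\begin{proof}
If $P=0$ then $V_\la=0$, so assume $P\neq0$. The equation is \eqref{eq:HJ} for $f=-b(x)+\rho a$, $|a|\leq1$, and $L=\langle P,f\rangle$. Condition \eqref{eq:Gamma} holds with $\Gamma=|q+b(x)|^2-\rho^2$. It remains to check that the system is controllable in bounded time and that $c\neq0$. Both facts are known (cf.\ \cite{CNS,XY}), and we recall short proofs.

Let $R$ be the set reached from $x$ in positive time by controls with $\|\alpha\|_\infty<1$. It is open and nonempty. For each constant $|a|<1$, the flow of $-b+\rho a$ preserves volume and maps $R$ into itself. So $\langle-b+\rho a,\nabla\mathbf 1_R\rangle=0$ in the sense of distributions. Varying $a$ gives $\nabla\mathbf 1_R=0$, and $R$ has full measure. The same holds backwards from any point $y$, so a control with $\|\alpha\|_\infty<1$ joins $x$ to $y$. Small $C^1$ perturbations of this arc join all nearby pairs. By compactness, $\T^n$ is a gate.

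The constant control $a=-P/|P|$ and the Lebesgue measure define a stationary measure of cost $-\rho|P|$. Hence the constant $c$ of Remark \ref{rm:bounded} is negative. Theorem \ref{th:smooth} applies, with $\overline H=-c$.
\end{proof}

\section{Almost every control amplitude}\label{sec:ae}

We return to a general $\bO$, and consider the dynamics
\[
f_\rho(x,a)=f_0(x)+\rho\,g(x,a),\qquad 0<\rho<\bar\rho,
\]
where $0\in g(x,A)$ for all $x$. The cost $L$ and the set $\Omega$ do not depend on $\rho$, and the assumptions of Section \ref{sec:prelim} hold for each $\rho$. The function $\Lambda^0(x,q)=\min\{L(x,a):g(x,a)=q\}$ is convex on the convex set $g(x,A)$. Hence the quotient
\[
D_\theta(x,q)=\frac{\Lambda^0(x,q)-\Lambda^0(x,\theta q)}{1-\theta}
\]
increases, as $\theta\uparrow1$, to a {\em radial slope} $D(x,q)\in(-\infty,+\infty]$. We assume one of the following.
\begin{itemize}
\item[{\bf(I)}] The maps $f_0$ and $g$ are $C^1$ in $x$, the origin is interior to $g(x,A)$, and $D(x,\cdot)=+\infty$ on the boundary of $g(x,A)$.
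\item[{\bf(II)}] We have $g=\sum_{i=1}^ma_if_i(x)$, the fields $f_0,\dots,f_m$ are smooth, and $A\subset\R^m$ is convex with the origin in its interior. The cost is convex in $a$, with
\begin{equation}\label{eq:steep}
\lim_{\theta\uparrow1}\frac{L(x,a)-L(x,\theta a)}{1-\theta}=+\infty\qquad(x\in\bO,\ a\in\partial A).
\end{equation}
Moreover, there is no Goh trajectory.
\end{itemize}
Here a {\em Goh trajectory} is a solution $X:[0,\infty)\to\bO$ of $X'=f_0(X)+\sum_iu_if_i(X)$, with $u$ bounded and measurable, along which a nonzero solution of the adjoint equation annihilates all the fields $f_i$ and $[f_i,f_j]$, $0\leq i,j\leq m$, at all times.

For a trajectory of amplitude $\rho$, we write $\gamma'=f_0(\gamma)+\rho q$.

\begin{lemma}\label{le:slope}
Under {\rm(I)} or {\rm(II)}, a trajectory with $D(\gamma,q)<\infty$ almost everywhere is flexible.
\end{lemma}
\begin{proof}
Under (I) its velocity is almost everywhere interior to the velocity set. So it is normal, and Proposition \ref{pr:normal} applies. Under (II), let $\alpha$ be a best control. Since $\Lambda^0(\gamma,\theta q)\leq L(\gamma,\theta\alpha)$, condition \eqref{eq:steep} forces $\alpha(t)$ to be interior to $A$ almost everywhere. Then Proposition \ref{pr:goh} below applies.
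\end{proof}

\begin{theorem}[{\bf Expansion for almost every amplitude}]\label{th:ae}
Assume {\rm(I)} or {\rm(II)}.
\begin{itemize}
\item[$(a)$] Every $x\in\bO$ is regular for almost every $\rho$.
\item[$(b)$] For almost every $\rho$, the regular states form an open dense subset $\cO_\rho$ of $\bO$ of full volume. On $\cO_\rho$ the expansion \eqref{eq:expansion} holds locally uniformly, $v$ is locally constant, and $w$ is given by \eqref{eq:formula}. The pair $(v,w)$ solves {\rm(S)} in $\cO_\rho\cap\Omega$.
\item[$(c)$] For almost every $\rho$ at which all reachable sets are dense in $\bO$, we have $\cO_\rho=\bO$.
\end{itemize}
\end{theorem}
\begin{proof}
We indicate the amplitude by an index.

\underline{Step 1: monotonicity.} Let $\rho<\rho'$ and $\theta=\rho/\rho'$. A trajectory of amplitude $\rho$ is also one of amplitude $\rho'$, with $q$ replaced by $\theta q$. So $\cK^\rho(x)\subset\cK^{\rho'}(x)$, and every stationary measure $\mu$ of amplitude $\rho$ satisfies
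\begin{equation}\label{eq:change}
\cL^{\rho'}(\mu)=\cL^\rho(\mu)-(1-\theta)\int\!\!\int_0^1D_\theta(\gamma,q)\,dt\,d\mu .
\end{equation}
By convexity, $D_\theta\geq D_0\geq-1$. Since $1-\theta\leq\log(\rho'/\rho)$, the function
$\varphi_x(\rho)=c^\rho(x)-\log\rho$
is nonincreasing.

Call $(\rho,x)$ {\em calm} if $\varphi_x(\rho')-\varphi_x(\rho)=O(|\rho'-\rho|)$ as $\rho'\to\rho$. By Lebesgue's differentiation theorem, for each $x$ the pair $(\rho,x)$ is calm for almost every $\rho$. We now show that calmness implies that $x$ is regular at amplitude $\rho$.

\underline{Step 2: proof of (R1).} Let $\mu\in\fM^\rho(x)$. Then $\cL^{\rho'}(\mu)\geq c^{\rho'}(x)$ for $\rho'>\rho$. By calmness, the double integral in \eqref{eq:change} stays bounded above as $\rho'\downarrow\rho$. Monotone convergence gives
\[
\int\!\!\int_0^1D(\gamma,q)\,dt\,d\mu<\infty .
\]
By stationarity, $\mu$-almost every trajectory has $D(\gamma,q)<\infty$ almost everywhere on $[0,\infty)$. Lemma \ref{le:slope} yields (R1).

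\underline{Step 3: proof of (R2).} We claim that
\begin{equation}\label{eq:inclusion}
\cK^{\rho'}(x)\subset\overline{\cR^\rho(x)}\qquad\text{for }\rho'<\rho .
\end{equation}
A point of $\cK^{\rho'}(x)$ has the form $z=\lim\gamma_k(t_k)$, where $\gamma_k$ has amplitude $\rho'$ and $\gamma_k(0)\to x$. We may assume that $\gamma_k\to\gamma$. A convex function has a finite slope at interior points of its interval of definition. So $\gamma$, viewed at amplitude $\rho$, has finite radial slope, and it is flexible with some time $T$. If $t_k\leq T$ infinitely often, then $z$ lies on $\gamma$. Otherwise, for large $k$, $x$ can be steered to $\gamma_k(T)$ and then to $\gamma_k(t_k)$. This proves \eqref{eq:inclusion}.

Pick $\mu_{\rho'}\in\fM^{\rho'}(x)$. By \eqref{eq:change}, its cost at amplitude $\rho$ is at most $c^{\rho'}(x)+1-\rho'/\rho$. By calmness this tends to $c^\rho(x)$ as $\rho'\uparrow\rho$. Any cluster point of $\mu_{\rho'}$ therefore belongs to $\fM^\rho(x)$, and lives on $\overline{\cR^\rho(x)}$ by \eqref{eq:inclusion}. This proves (R2), and hence $(a)$.

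\underline{Step 4: conclusion.} By monotonicity, $(\rho,x)$ is calm exactly when $(\varphi_x(s)-\varphi_x(s'))/(s'-s)$ is bounded over the rationals $s<\rho<s'$ close to $\rho$. Each $c^s$ is lower semicontinuous, so the calm pairs form a Borel set. Fubini's theorem and Theorem \ref{th:main} give $(b)$.

The amplitudes at which all reachable sets are dense form an interval. On this interval $c^\rho(x)$ does not depend on $x$, so calmness does not depend on $x$ in its interior. This gives $(c)$.
\end{proof}

\begin{corollary}
Under {\rm(I)} or {\rm(II)}, for almost every $\rho$, any Lipschitz uniform cluster point of $\la V_\la$ as $\la\to0^+$ is constant on each connected component of $\Omega$.
\end{corollary}
\begin{proof}
Its gradient vanishes on $\cO_\rho\cap\Omega$, hence almost everywhere in $\Omega$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}
On $\T^n$, let $f_0\in C^2$ be arbitrary and $g=a$ with $|a|\leq1$. Take $L=\ell(x)-\sqrt{1-|a|^2}$ with $\ell$ Lipschitz. Then
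\[
H(x,p)=\sqrt{1+\rho^2|p|^2}+\langle f_0(x),p\rangle-\ell(x),
\]
which is not coercive where $|f_0|\geq\rho$. Condition (I) holds, so Theorem \ref{th:ae} applies. Theorem \ref{th:smooth} gives uniform convergence at every amplitude for which the system is controllable in bounded time. \qed
\end{example}

\begin{example}
There is no Goh trajectory when the fields $f_i$ and $[f_i,f_j]$, $0\leq i,j\leq m$, span every tangent space. This is the case for control of acceleration with friction,
\[
q''=-\nabla W(q)-q'+\rho a,\qquad q\in\T^d,\quad|a|\leq1,
\]
with $W$ smooth and $\bar\rho<\infty$. The set $\{|q'|\leq R\}$ is invariant for large $R$. So (II) holds for $L=\ell(q,q')-\kappa\sqrt{1-|a|^2}$, with $\ell$ Lipschitz and $\kappa>0$. For small $\rho$, each nondegenerate minimum of $W$ gives a small invariant neighborhood of the corresponding rest point. If $W$ has two such minima, $v$ is nonconstant for suitable $\ell$, and then $\cO_\rho\neq\bO$. \qed
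\end{example}

The next result shows that controllability in bounded time cannot replace coercivity in the theorem of \cite{DFIZ}. It also shows that the exceptional amplitudes in Theorem \ref{th:ae} cannot be removed.

\begin{proposition}[{\bf Divergence}]\label{pr:counter}
There is a problem on $\T^2$ satisfying {\rm(I)} and {\rm(II)}, with dynamics independent of the state, which has the following properties at $\rho=1$. The system is controllable in bounded time and $V_\la$ is uniformly bounded, but $V_\la(x)$ has no limit as $\la\to0^+$ for all $x$ in a nonempty open set.
\end{proposition}
\begin{proof}
Write $x=(y,z)\in(\R/\mathbb Z)^2$, and take
\[
A=\{a:|a_1|^{3/2}+|a_2|\leq1\},\qquad y'=\rho a_1,\qquad z'=1+\rho a_2 .
\]
The velocity set has nonempty interior, so a large multiple of it covers the torus. This gives controllability in bounded time. At $\rho=1$, lifting trajectories to $\R^2$, we have
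\begin{equation}\label{eq:cusp}
|y'|^{3/2}\leq z'\leq2 .
\end{equation}

Let $\eps_1=1/10$ and $\eps_{k+1}=\eps_k^3$. Define a periodic Lipschitz function by
\[
\ell(z)=\min\Big\{|z|,\ \inf_k\big(\eps_k^3+2\operatorname{dist}(z,[\eps_k,2\eps_k])\big)\Big\}\qquad(|z|\leq\tfrac12).
\]
The $k$th term matters only on $(\eps_k/2,4\eps_k)$, so $\ell(z)\geq|z|^3/64$. Let $\chi:\T\to[0,1]$ be smooth, with $\chi=1$ on $[-\frac14,\frac14]$ and $\chi(\frac12)=0$. For a small $\eta>0$, set
\[
L=\ell(z)+\chi'(y)\,a_1-\eta\,\psi(a),\qquad\psi(a)=\big(1-|a_1|^{3/2}-|a_2|\big)^{4/5}.
\]
This cost is convex in $a$ and satisfies \eqref{eq:steep}. From now on $\rho=1$.

\underline{Step 1: the term $\eta\psi$ is a small perturbation.} We have $\psi\leq(z')^{4/5}\leq\ell+z'\ell^{-1/4}$ where $\ell>0$, and $\psi=0$ almost everywhere on $\{\ell=0\}$. The function $\ell^{-1/4}$ is integrable over a period. By \eqref{eq:cusp}, each full turn of $z$ adds at least $\frac12\int_0^1\ell\,dz$ to $\int\ell\,dt$. Hence
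\[
\int_0^t\psi\,ds\leq C_1\Big(1+\int_0^t\ell\,ds\Big)
\]
for a constant $C_1$, and the same inequality holds for discounted integrals. Put
\[
U_\la(y,z)=\inf\int_0^\infty e^{-\la t}\big(\ell(z(t))+\la\chi(y(t))\big)dt .
\]
Going straight to an integer value of $z$ and resting there shows that $0\leq U_\la\leq2$. Integrating $\chi'(y)y'$ by parts, we obtain
\begin{equation}\label{eq:UV}
U_\la-3C_1\eta\leq V_\la+\chi\leq U_\la .
\end{equation}
In particular $V_\la$ is bounded. Now fix an initial point with $|y|<\frac18$ and $-\delta<z<0$, where $\delta<\frac12$.

\underline{Step 2: $\la=\eps_k^{5/2}$.} Use $a=(0,1)$ until $z=\eps_k$. Then use $a=((\frac12-y)\eps_k^2,\ \eps_k^3-1)\in A$ during a time $\eps_k^{-2}$. Then rest at $(\frac12,2\eps_k)$. This gives
\[
U_\la\leq\delta^2+\eps_k^2+\frac{\eps_k^3}\la+\la(1+\eps_k^{-2})=\delta^2+o(1).
\]

\underline{Step 3: $\la=\eps_k^4$.} Fix $Q>0$ with $Q<\frac12\int_0^{1/2}\ell$ and $2Q^{1/3}<\frac1{16}$. Consider a trajectory such that $\int_0^{2/\la}\ell\,dt\leq Q$. It stays in $\{z<\frac12\}$ up to time $2/\la$. Since $\ell\geq\eps_k^3$ on $[\eps_k/2,\frac12]$, we must have $z(1/\la)\leq\eps_k/2$ for large $k$. Thus, during $[0,1/\la]$, we have $\ell(z)=|z|$ except when $z\in[0,4\eps_{k+1}]$. By \eqref{eq:cusp} and H\"older's inequality,
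\[
\int_0^{1/\la}|y'|\,dt\leq Q^{1/3}\Big(\int_{-1/2}^{1/2}\frac{dz}{|z|^{1/2}}\Big)^{2/3}+\la^{-1/3}(4\eps_{k+1})^{2/3}=2Q^{1/3}+(4\eps_k)^{2/3}<\frac18
\]
for large $k$. So $\chi(y(t))=1$ on $[0,1/\la]$. We conclude that $U_\la\geq\min\{e^{-2}Q,1-e^{-1}\}$.

This lower bound depends neither on $\delta$ nor on $\eta$. When both are small, Steps 2 and 3 and \eqref{eq:UV} show that $V_\la(y,z)$ has no limit.
\end{proof}

\section{Appendix: local controllability along trajectories}

\subsection{Normal trajectories}

\begin{proof}[Proof of Proposition \ref{pr:normal}]
$(a)$ Stability under shifts is clear. Let $\gamma_k\to\gamma$ be abnormal trajectories, with $|p_k(0)|=1$. Along a subsequence the relaxed controls converge, $p_k\to p$ locally uniformly, and $\gamma_k'\to\gamma'$ weakly. So \eqref{eq:abnormal} passes to the limit.

$(b)$ Along a subsequence, best controls $\alpha_k$ of $\gamma_k$ converge to a relaxed control $\alpha$ generating $\gamma$. Let $P_t$ be the flow of $\alpha$. For a control $\beta$ and a bounded measurable function $b$, set
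\[
e_T(\beta,b)=\int_0^TDP_t(\gamma(0))^{-1}\big[f(\gamma,\beta)+(b-1)f(\gamma,\alpha)\big]dt .
\]
A covector is nonpositive on all these vectors exactly when the adjoint solution issued from it satisfies \eqref{eq:abnormal} on $[0,T]$. The unit covectors with this property form compact sets that decrease with $T$. Their intersection is empty, so one of them is empty. For that $T$, finitely many vectors $e_T(\beta_j,b_j)$, $1\leq j\leq N$, generate the tangent space as a convex cone.

Let $\Psi(y,\theta)=Y(T)$, where $Y(0)=y$ and
\[
Y'=f(Y,\alpha)+\sum_j\theta_j\big[f(Y,\beta_j)+(b_j-1)f(Y,\alpha)\big].
\]
Define $\Psi_k$ in the same way, with $\alpha_k$ in place of $\alpha$. The equation and its linearization are affine in the relaxed control, so $\Psi_k\to\Psi$ in $C^1$ near $(\gamma(0),0)$.

In a chart, every vector $r$ can be written as $D_\theta\Psi(\gamma(0),0)\vartheta$, with $\vartheta\in\R_+^N$ and $|\vartheta|\leq K_0|r|$. Start from $\theta=0$, and repeatedly add to $\theta$ the vector $\vartheta$ associated with the residual $r=z-\Psi_k(y,\theta)$. For large $k$ and small $e$, each step at least halves the residual. We obtain $\theta\in\R^N_+$ with $\Psi_k(y,\theta)=z$ and $|\theta|=O(e)$.

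The corresponding velocity $Y'$ equals $1+\sum_j\theta_jb_j$ times a convex combination of admissible velocities, in which $\alpha_k$ has weight $1-O(e)$. By \eqref{eq:convex}, a change of time turns $Y$ into an admissible arc. The estimates on its duration and cost follow, since $d(Y,\gamma_k)=O(e)$ and $L$ is Lipschitz in $x$.
\end{proof}

\subsection{Affine systems}

We use the following second order open mapping theorem \cite[Theorem 20.3]{AS}. Let $F$ be a smooth map from a neighborhood of $0$ in a Banach space to $M$. Suppose that, for each nonzero covector $p$ annihilating the image of $DF(0)$, the form $p\,D^2F(0)$ has infinite negative index on $\ker DF(0)$. Then $F$ maps every neighborhood of $0$ onto a neighborhood of $F(0)$. The argument below is the usual derivation of the Goh condition, with variations restricted to a measurable set of times.

\begin{proposition}\label{pr:goh}
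Under {\rm(II)}, a trajectory $\gamma$ is flexible if it has a best control $\alpha$ which is interior to $A$ almost everywhere.
\end{proposition}
\begin{proof}
Let $Z=\{t\in[0,T]:\operatorname{dist}(\alpha(t),\partial A)\geq1/T\}$. Consider the adjoint solutions along $(\gamma,\alpha)$ that annihilate all the $f_i$ and $[f_i,f_j]$ almost everywhere on $Z$. They form finite-dimensional spaces that decrease with $T$. The intersection of these spaces is $\{0\}$, since there is no Goh trajectory. Fix $T$ for which the space is $\{0\}$.

For $v\in L^\infty(Z;\R^{m+1})$, extended by zero, solve
\[
Y'=f_\rho(Y,\alpha)+\sum_{i=0}^mv_if_i(Y),\qquad Y(0)=\gamma(0).
\]
For small $v$, the change of time of rate $1+v_0$ turns $Y$ into an admissible arc, with control $(\alpha+(v_1,\dots,v_m)/\rho)/(1+v_0)$. Its duration and cost tend to $T$ and to at most $\cL_T(\gamma)$ as $v\to0$.

Let $P_t$ be the flow of $\alpha$, and set $F(v)=P_T^{-1}(Y(T))$ and $g_i^t=P_t^*f_i$. Then $DF(0)v=\int\sum_iv_ig_i^t(\gamma(0))\,dt$. Let $p\neq0$ annihilate the image of $DF(0)$. On $\ker DF(0)$, the form $p\,D^2F(0)$ coincides with
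\[
\mathcal Q(v)=\iint_{s<t}\sum_{i,j}v_i(s)v_j(t)\,\big\langle p,[g_i^s,g_j^t](\gamma(0))\big\rangle\,ds\,dt .
\]
The adjoint solution issued from $p$ annihilates the $f_i$ almost everywhere on $Z$. By the choice of $T$, there are $i,j$ and a density point $t_0$ of $Z$ such that $\omega=\langle p,[g_i^{t_0},g_j^{t_0}](\gamma(0))\rangle\neq0$.

Take $v^\delta(t)=\mathbf 1_Z(t)\,\phi((t-t_0)/\delta)$, where $\phi$ is supported in $[0,1]$ and has only the components $i$ and $j$. Then
\[
\delta^{-2}\mathcal Q(v^\delta)\longrightarrow\omega\iint_{s<t}\big(\phi_i(s)\phi_j(t)-\phi_j(s)\phi_i(t)\big)ds\,dt\qquad(\delta\to0^+).
\]
For the appropriate sign, the limit is negative definite on the span of the loops $(\cos2\pi kt,\pm\sin2\pi kt)$, $k\geq1$. Hence $\mathcal Q$ has infinite negative index, and so does its restriction to $\ker DF(0)$, which has finite codimension.

By the open mapping theorem, arbitrarily small variations steer $\gamma(0)$ onto a neighborhood of $\gamma(T)$. The same argument in reversed time shows that they steer a neighborhood of $\gamma(0)$ to $\gamma(T)$. Applying the forward statement to $\sigma_T\gamma$, we then steer $\gamma(T)$ onto a neighborhood of some $\gamma(T')$. Concatenation proves flexibility.
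\end{proof}

\subsection{Genericity of the assumptions}

\begin{proposition}\label{pr:generic}
Let $M=\R^n$ and $2\leq m<n$. For a residual set of $(f_0,\dots,f_m)$ in the Whitney $C^\infty$ topology, there is no Goh trajectory.
\end{proposition}
\begin{proof}
Chitour, Jean and Tr\'elat \cite[Section 2]{CJT} prove that, for an open dense set of such systems, no nonconstant trajectory has a nonzero adjoint covector annihilating the $f_i$ and $[f_i,f_j]$, $1\leq i,j\leq m$. It remains to exclude a constant Goh trajectory at a point $x$. By Thom's transversality theorem, it suffices to check that it confines the $1$-jet of the system at $x$ to a semialgebraic set of codimension greater than $n$. Let $r$ be the rank of $f_0(x),\dots,f_m(x)$, and $k=m+1-r\geq1$.

Suppose that $k\geq2$. The rank condition has codimension $k(n-r)$, and it leaves $n-r-1$ parameters for the direction of the covector $p$. There are $k$ constant combinations of the fields that vanish at $x$. Their brackets with $r$ independent fields impose $kr$ further independent conditions. The total codimension is at least $(k-1)n+r+1>n$.

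Suppose that $k=1$. Then $f_1(x),\dots,f_m(x)$ are independent and the control $u$ is constant. Put $f_u=f_0+\sum_iu_if_i$. The span of the adjoint solution is invariant under $Df_u(x)$. So there are a complex covector $p\neq0$ and $z\in\mathbb C$ such that, at $x$,
\[
f_u=0,\qquad p\,Df_u=zp,\qquad pf_i=0\quad(1\leq i\leq m),\qquad p\,[f_1,f_2]=0 .
\]
These conditions are independent, as one sees by varying $f_0$, $Df_0$, $f_i$ and $Df_1$ at $x$. For real $z$ and $p$, there are $2n+m+1$ of them, against $n+m$ parameters $(u,z,[p])$. For nonreal $z$ there are $3n+2m+2$, against $2n+m$. In both cases the codimension exceeds $n$.
\end{proof}

\begin{remark}
Condition \eqref{eq:steep} is generic as well, among costs that are convex in $a$, for the norm $\sup_a\|L(\cdot,a)\|_{\mathrm{Lip}}$. For each $k$, consider the costs whose quotient in \eqref{eq:steep} exceeds $k$ on $\bO\times\partial A$ for some $\theta$. They form an open set. This set contains $L-\eta\sqrt{1-j(a)}$ for every $L$ and every $\eta>0$, where $j$ is the gauge of $A$, so it is dense.
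\end{remark}

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and P. W. Y. Lee. Continuity of optimal control costs and its application to weak KAM theory. {\em Calc. Var. Partial Differential Equations}, 39:213--232, 2010.

\bibitem{AS} A. Agrachev and Yu. Sachkov. {\em Control Theory from the Geometric Viewpoint}. Springer, 2004.

\bibitem{Ar} M. Arisawa. Ergodic problem for the Hamilton-Jacobi-Bellman equation, I and II. {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 14:415--438, 1997, and 15:1--24, 1998.

\bibitem{BCD} M. Bardi and I. Capuzzo-Dolcetta. {\em Optimal Control and Viscosity Solutions of Hamilton-Jacobi-Bellman Equations}. Birkh\"auser, 1997.

\bibitem{BQR} R. Buckdahn, M. Quincampoix, and J. Renault. On representation formulas for long run averaging optimal control problem. {\em J. Differential Equations}, 259:5554--5581, 2015.

\bibitem{CGMQ} P. Cannarsa, S. Gaubert, C. Mendico, and M. Quincampoix. Analysis of the vanishing discount limit for optimal control problems in continuous and discrete time. arXiv:2306.07234, 2023.

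\bibitem{CNS} P. Cardaliaguet, J. Nolen, and P. E. Souganidis. Homogenization and enhancement for the G-equation. {\em Arch. Ration. Mech. Anal.}, 199:527--561, 2011.

\bibitem{CJT} Y. Chitour, F. Jean, and E. Tr\'elat. Singular trajectories of control-affine systems. {\em SIAM J. Control Optim.}, 47:1078--1095, 2008.

\bibitem{CK} F. Colonius and W. Kliemann. {\em The Dynamics of Control}. Birkh\"auser, 2000.

\bibitem{DFIZ} A. Davini, A. Fathi, R. Iturriaga, and M. Zavidovique. Convergence of the solutions of the discounted Hamilton-Jacobi equation. {\em Invent. Math.}, 206:29--55, 2016.

\bibitem{GS} V. Gaitsgory and I. Shvartsman. Linear programming estimates for Ces\`aro and Abel limits of optimal values in optimal control problems. {\em Discrete Contin. Dyn. Syst. Ser. B}, 27:1591--1610, 2022.

\bibitem{Gr} L. Gr\"une. On the relation between discounted and average optimal value functions. {\em J. Differential Equations}, 148:65--99, 1998.

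\bibitem{IMT} H. Ishii, H. Mitake, and H. V. Tran. The vanishing discount problem and viscosity Mather measures. Part 1: the problem on a torus. {\em J. Math. Pures Appl.}, 108:125--149, 2017.

\bibitem{Ni} P. Ni. Sharp convergence rates for the vanishing discount problem with hyperbolic Aubry sets. arXiv:2609.02779, 2026.

\bibitem{NZ} P. Ni and M. Zavidovique. Nonlinear selection in vanishing discount problems for Hamilton-Jacobi equations. arXiv:2611.15399, 2026.

\bibitem{QR} M. Quincampoix and J. Renault. On the existence of a limit value in some nonexpansive optimal control problems. {\em SIAM J. Control Optim.}, 49:2118--2132, 2011.

\bibitem{St} M. Struwe. The existence of surfaces of constant mean curvature with free boundaries. {\em Acta Math.}, 160:19--64, 1988.

\bibitem{Su} S. Suhr. Aubry-Mather theory for Lorentzian manifolds. {\em J. Fixed Point Theory Appl.}, 21, 2019.

\bibitem{Wa} J. Warga. {\em Optimal Control of Differential and Functional Equations}. Academic Press, 1972.

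\bibitem{XY} J. Xin and Y. Yu. Periodic homogenization of the inviscid G-equation for incompressible flows. {\em Commun. Math. Sci.}, 8:1067--1078, 2010.

\bibitem{Zi} B. Ziliotto. Convergence of the solutions of the discounted Hamilton-Jacobi equation: a counterexample. {\em J. Math. Pures Appl.}, 128:330--338, 2019.

\end{thebibliography}

\end{document}
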